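\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Lip}{\mathrm{Lip}_1}

\title{Robust Optimal Transport:\\ Duality and Outlier Robustness from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport (OT) distances can be dominated by a small fraction of outliers. Balaji, Chellappa and Feizi addressed this by letting the marginals move inside $f$-divergence balls. They gave a dual form of the resulting robust distance and bounded its value on contaminated data. We give short, self-contained proofs of both results from one inequality, which limits the effect of replacing part of a distribution. The robustness bound needs only this inequality and a one-line variance estimate. The argument covers general distributions, whereas the original proof treats empirical ones. The dual form follows by evaluating a finite-dimensional supporting hyperplane at two kinds of points and passing to a limit. It uses no transport duality theorem, no pair of potentials and no $c$-transform reduction.
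\end{abstract}

\section{Introduction}

The Wasserstein distance compares two distributions by the cost of moving one onto the other, and it is a common loss in generative modeling~\cite{wgan}. Since all the mass has to be moved, a few distant samples can account for most of its value.

Balaji, Chellappa and Feizi~\cite{bcf} proposed to reweight the inputs, within a divergence budget, before transporting them. Their main guarantee concerns data with a fraction $\gamma$ of outliers: the robust distance is at most an explicit multiple of the distance between the clean distributions (Theorem~\ref{thm:main}). Their algorithms rest on a second result, a dual form with a single discriminator (Theorem~\ref{thm:dual}).

In this paper, we prove both theorems from the following observation. If a fraction $\epsilon$ of a distribution is replaced, its distance to any target grows by at most $\epsilon$ times the distance between the old part and the new one. Replacing clean mass by outliers gives the robustness bound. Replacing one point mass by another shows that a subgradient of the Wasserstein distance is $1$-Lipschitz, which gives the dual form. Neither theorem is used to prove the other.

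\section{Background on Optimal Transport}

Let $(\cX,c)$ be a complete separable metric space, $\Prob(\cX)$ the set of Borel probability measures on it with finite first moment, and $\Lip$ the set of $1$-Lipschitz functions $\cX\to\RR$. This includes the compact setting of~\cite{bcf}, where the moment condition is automatic. With $\Pi(P,Q)$ the set of couplings of $P$ and $Q$, the Wasserstein distance is
\[
\cW(P,Q)=\inf_{\pi\in\Pi(P,Q)}\int c(x,y)\,d\pi(x,y).
\]

\paragraph{Two elementary facts:} For distributions in $\Prob(\cX)$ and $\epsilon\in[0,1]$,
\begin{align}
\cW\big((1-\epsilon)P+\epsilon A,\ (1-\epsilon)Q+\epsilon B\big)&\le(1-\epsilon)\cW(P,Q)+\epsilon\cW(A,B),\label{eq:convex}\\
\cW(P,Q)&\le\cW(P,R)+\cW(R,Q).\label{eq:triangle}
\end{align}
The first holds because a mixture of couplings is a coupling of the mixtures. For the second, take couplings of $(P,R)$ and $(R,Q)$. Draw $Z\sim R$, draw $X$ and $Y$ from the two conditional laws given $Z$, and average $c(X,Y)\le c(X,Z)+c(Z,Y)$.

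\paragraph{Related work:} Other robust versions of OT use total variation~\cite{mukherjee,nietert} or the Kullback--Leibler divergence~\cite{le,yu}. We know of no proof of Theorem~\ref{thm:main} besides the one in~\cite{bcf}, and we take the reweighted distribution from there. As noted in~\cite{nietert}, Theorem~\ref{thm:dual} is Kantorovich--Rubinstein duality~\cite{kr} applied inside a minimization. That duality holds all of the difficulty, so we prove it.

The ideas in that proof have precedents. Obtaining dual solutions as subgradients of a value function is classical~\cite{rockafellar}. The subgradients of the transport cost in one marginal are known to be Kantorovich potentials~\cite[Chapter~7]{santambrogio}, a fact usually deduced from duality. Closest to our argument are Mikami~\cite{mikami} and Savar\'e and Sodini~\cite{savare}, who derive duality for general costs from convexity of the transport functional. Reading a Lipschitz bound off the measures $\delta_x-\delta_y$ is standard in the theory of Arens--Eells spaces~\cite{weaver}. The extension formula is McShane's~\cite{mcshane}, and the limiting argument is routine. Our contribution is the short route through these ideas.

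\section{Robust Optimal Transport}

For convex $f$ with $f(1)=0$, let $\cD_f(P\|Q)=\int f(dP/dQ)\,dQ$. Call a pair $P,Q\in\Prob(\cX)$ \emph{feasible} if $\cD_f(P\|\PP_X)\le\rho_1$ and $\cD_f(Q\|\PP_Y)\le\rho_2$, where $\rho_1,\rho_2\ge0$. The robust Wasserstein measure of~\cite{bcf} is
\begin{equation}\label{eq:rob}
\cW^{rob}_{\rho_1,\rho_2}(\PP_X,\PP_Y)=\inf_{(P,Q)\text{ feasible}}\cW(P,Q).
\end{equation}
The $\chi^2$ divergence $\cD_{\chi^2}(P\|Q)$ has $f(t)=(t-1)^2/2$ and is infinite unless $P\ll Q$. For other $f$, the convention adopted when $P\not\ll Q$ plays no role below.

\paragraph{Outlier Model:} The observed distribution is $\PP_X=(1-\gamma)\PP_X^c+\gamma\PP_X^a$, where $\gamma\in[0,1]$. The clean part $\PP_X^c$ and the outlier part $\PP_X^a$ are arbitrary members of $\Prob(\cX)$, and their supports may overlap.

\subsection{The Replacement Inequality}

By \eqref{eq:convex}, the mixtures $(1-\epsilon)R+\epsilon A$ and $(1-\epsilon)R+\epsilon B$ are at distance at most $\epsilon\cW(A,B)$. So \eqref{eq:triangle} gives
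\begin{equation}\label{eq:replace}
\cW\big((1-\epsilon)R+\epsilon A,\ Q\big)\le\cW\big((1-\epsilon)R+\epsilon B,\ Q\big)+\epsilon\,\cW(A,B).
\end{equation}

\subsection{Duality}

\begin{theorem}[{\cite[Theorem 1]{bcf}}]\label{thm:dual}
For all $\PP_X,\PP_Y\in\Prob(\cX)$ and every $f$-divergence,
\begin{equation}\label{eq:dual}
\cW^{rob}_{\rho_1,\rho_2}(\PP_X,\PP_Y)=\inf_{(P,Q)\text{ feasible}}\ \max_{D\in\Lip}\ \int D\,dP-\int D\,dQ.
\end{equation}
The inner maximum is attained, and \eqref{eq:rob} and \eqref{eq:dual} have the same minimizers.
\end{theorem}

In particular, the outer infimum is a minimum whenever the one in \eqref{eq:rob} is, as the definition in~\cite{bcf} presupposes.

\subsection{How much can outliers cost?}

\begin{theorem}[{\cite[Theorem 2]{bcf}}, with an additive form]\label{thm:main}
Use the $\chi^2$ divergence, let $\PP_X=(1-\gamma)\PP_X^c+\gamma\PP_X^a$ and $\rho\ge0$, and put $\beta=\max\big(0,\gamma-\sqrt{2\rho\gamma(1-\gamma)}\big)$. Then
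\begin{equation}\label{eq:additive}
\cW^{rob}_{\rho,0}(\PP_X,\PP_Y)\le\cW(\PP_X^c,\PP_Y)+\beta\,\cW(\PP_X^a,\PP_X^c).
\end{equation}
In particular, if $\cW(\PP_X^a,\PP_X^c)=k\,\cW(\PP_X^c,\PP_Y)$ with $k\ge0$, then
\begin{equation}\label{eq:mult}
\cW^{rob}_{\rho,0}(\PP_X,\PP_Y)\le\max\Big(1,\ 1+k\gamma-k\sqrt{2\rho\gamma(1-\gamma)}\Big)\,\cW(\PP_X^c,\PP_Y).
\end{equation}
\end{theorem}

The statement in~\cite{bcf} is \eqref{eq:mult} with $k\ge1$. The number $\beta$ is the outlier fraction left after reweighting. Both proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:tight} shows that the constant cannot be improved.

\section{Comparison with Earlier Proofs}

\paragraph{Robustness:} The proof in~\cite{bcf} restricts to empirical distributions, selects two optimal plans, mixes them and checks the marginals. It then evaluates the divergence with clean and outlier samples listed as separate atoms, applies the triangle inequality and optimizes the mixing weight. That argument is already elementary. Ours reduces it to one use of \eqref{eq:replace} and one displayed estimate. It needs no optimal plans, samples or separation of supports, so it also reaches the full generality of the statement.

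\paragraph{Duality:} Table~\ref{tab:routes} lists the routes known to us. Most first prove a duality theorem with two potentials and then merge them by a $c$-transform. The norm route produces one potential, but must separately identify the norm with the coupling cost. We avoid both detours by taking the supporting hyperplane of $\cW(\cdot,Q)$ itself. The shortcut depends on the cost being a metric, as it is in~\cite{bcf}; the two-potential theorems also cover other costs.

\begin{table}[h]
\centering\small
\caption{Main steps in proofs of the single-discriminator dual.}\label{tab:routes}
\begin{tabular}{p{0.27\textwidth}p{0.64\textwidth}}
\toprule
Route & Steps\\
\midrule
Balaji et al.~\cite{bcf} & Lagrangian with two potentials, an exchange of minimum and maximum used without proof, $c$-transform\\
General costs~\cite{edwards,mikami,savare,villani} & Infinite-dimensional convex duality, then specialization to a metric by a $c$-transform\\
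Linear programming~\cite{foundations} & Finite duality with two potentials, $c$-transform, passage to a limit\\
Norm duality~\cite{kr,weaver} & Construction of a norm on signed measures, identification of its dual, proof that it equals the coupling cost\\
Ciosmak~\cite{ciosmak} & Strassen's theorem and Choquet theory\\
\midrule
This paper & One finite-dimensional subgradient tested twice, extension, passage to a limit\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Both theorems of~\cite{bcf} come from the way the Wasserstein distance responds when part of a distribution is replaced. The robustness bound adds a variance estimate, and the dual form adds a supporting hyperplane.

\section{Broader Impact}

This paper changes no algorithm. Users of robust OT should keep in mind that Theorem~\ref{thm:main} is one-sided: it limits how far outliers can inflate the distance, and it does not prevent underestimation.

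\appendix

\section{Proofs}\label{app:proofs}

\subsection*{Duality}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
It suffices to show that the objectives of \eqref{eq:rob} and \eqref{eq:dual} agree at every pair $P,Q\in\Prob(\cX)$. Integrating $D(x)-D(y)\le c(x,y)$ against a coupling gives
\begin{equation}\label{eq:weak}
\int D\,d(P-Q)\le\cW(P,Q)\qquad\text{for all }D\in\Lip.
\end{equation}
We need one $D\in\Lip$ for which the reverse inequality holds.

\emph{Finite supports.} Suppose that $P$ has finite support $S$ and $Q(S)=1$. A finite convex function on a convex subset of $\RR^n$ has a subgradient at each relative interior point; this is the supporting hyperplane theorem for its epigraph~\cite[Theorem~23.4]{rockafellar}. By \eqref{eq:convex}, $\cW(\cdot,Q)$ is convex on the simplex $\Prob(S)$, and $P$ lies in the relative interior. So there is $D:S\to\RR$ with
\[
\int D\,d(P'-P)\le\cW(P',Q)-\cW(P,Q)\qquad\text{for all }P'\in\Prob(S).
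\]
We make two choices of $P'$.
\begin{itemize}
\item Taking $P'=Q$ gives $\int D\,d(P-Q)\ge\cW(P,Q)$.
\item For $x,y\in S$ and $0<\epsilon<P(\{y\})$, write $P=(1-\epsilon)R+\epsilon\delta_y$ and take $P'=(1-\epsilon)R+\epsilon\delta_x$. The left side is $\epsilon(D(x)-D(y))$, and by \eqref{eq:replace} the right side is at most $\epsilon\,c(x,y)$.
\end{itemize}
Thus $D$ is $1$-Lipschitz on $S$. The function $x\mapsto\min_{s\in S}\big(D(s)+c(x,s)\big)$ is in $\Lip$ and agrees with $D$ on $S$, which settles this case.

\emph{Passage to the limit.} Let $z_1,z_2,\dots$ be dense in $\cX$. Let $T_n(x)$ be the point of $z_1,\dots,z_n$ nearest to $x$, with ties going to the lowest index. Then $c(x,T_n(x))$ tends to $0$ and is at most $c(x,z_1)$. By dominated convergence, the image measures $T_{n\#}P$ and $T_{n\#}Q$ tend to $P$ and $Q$ in $\cW$. Put
\[
Q_n=T_{n\#}Q,\qquad P_n=\big(1-\tfrac1n\big)T_{n\#}P+\tfrac1nQ_n .
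\]
By \eqref{eq:convex}, $e_n:=\cW(P_n,P)+\cW(Q_n,Q)\to0$. The finite case applies to $(P_n,Q_n)$ and gives $D_n\in\Lip$, which we shift so that $D_n(z_1)=0$. By \eqref{eq:weak} and \eqref{eq:triangle},
\[
\int D_n\,d(P-Q)\ \ge\ \cW(P_n,Q_n)-e_n\ \ge\ \cW(P,Q)-2e_n .
\]
Since $|D_n|\le c(\cdot,z_1)$, a diagonal subsequence converges at every $z_i$. By the Lipschitz bound it converges everywhere, to some $D\in\Lip$. Dominated convergence gives $\int D\,d(P-Q)\ge\cW(P,Q)$.
\end{proof}

\subsection*{Robustness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P=(1-\beta)\PP_X^c+\beta\PP_X^a$. By \eqref{eq:replace} with $R=B=\PP_X^c$, the cost $\cW(P,\PP_Y)$ is at most the right side of \eqref{eq:additive}. It remains to check that $(P,\PP_Y)$ is feasible.

If $\gamma\in\{0,1\}$, then $P=\PP_X$. Otherwise $P=(1-t)\PP_X+t\,\PP_X^c$ with $t=(\gamma-\beta)/\gamma$, and $t^2\le2\rho(1-\gamma)/\gamma$ by the definition of $\beta$. Since $(1-\gamma)\PP_X^c\le\PP_X$, the density $h=d\PP_X^c/d\PP_X$ exists and is at most $1/(1-\gamma)$. Therefore
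\[
2\cD_{\chi^2}(P\|\PP_X)=t^2\int(h-1)^2\,d\PP_X=t^2\Big(\int h\,d\PP_X^c-1\Big)\le\frac{t^2\gamma}{1-\gamma}\le2\rho .
\]
This proves \eqref{eq:additive}. The factor in \eqref{eq:mult} equals $1+k\beta$, so \eqref{eq:mult} follows.
\end{proof}

\section{Tightness of the Bound}\label{app:tight}

Tightness is examined numerically in~\cite{bcf}. In fact, equality in \eqref{eq:mult} occurs for every $k>0$, $\rho\ge0$ and $\gamma\in(0,1)$. On $\cX=\{0,1,1+k\}\subset\RR$, take $\PP_Y=\delta_0$, $\PP_X^c=\delta_1$ and $\PP_X^a=\delta_{1+k}$. Then $\cW(\PP_X^c,\PP_Y)=1$ and $\cW(\PP_X^a,\PP_X^c)=k$. The feasible pairs are $Q=\delta_0$ and $P=(1-b)\delta_1+b\,\delta_{1+k}$, where $b\in[0,1]$ and
\[
\cD_{\chi^2}(P\|\PP_X)=\frac{(b-\gamma)^2}{2\gamma(1-\gamma)}\le\rho .
\]
Such a pair costs $1+kb$, and the smallest admissible $b$ is $\beta$. Hence $\cW^{rob}_{\rho,0}(\PP_X,\PP_Y)=1+k\beta$.

\end{document}
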